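\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,bbm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\begin{document}
\title[Stochastic Null Controllability from Measurable Sets]{Null Controllability from Measurable and Random Sets for Backward Stochastic Parabolic Convection-Diffusion Equations with Dynamic Boundary Conditions}
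\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear backward stochastic parabolic equations with convection terms and dynamic boundary conditions on a bounded $C^2$ domain. The bulk and surface diffusion matrices are uniformly elliptic and Lipschitz, the other coefficients are only bounded, and all of them may be random. We prove null controllability with one interior control supported in any measurable space-time set of positive measure, with a cost bound of the form previously known for open cylinders. At a larger explicit cost, the control set may also be random, provided that it is progressively measurable and that its measure has a positive deterministic lower bound. Almost sure positivity of the measure is not sufficient. The proof approximates the adjoint state, on small parabolic cells, by solutions of an equation without noise, and shows that this approximation implies propagation of smallness from measurable sets.
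\end{abstract}
\maketitle

\section{Introduction and main results}

Null controllability of stochastic parabolic equations has mostly been studied for controls acting on a fixed open set. The first results are in \cite{BRT,TZ}, and merely bounded noise coefficients were treated in \cite{Liu}. For dynamic boundary conditions, the deterministic problem was solved in \cite{MMS}. Baroun, Boulite, Elgrou and Maniar \cite{BBEM} proved null controllability, with an explicit cost, for backward stochastic equations with such boundary conditions and with convection terms. These works use Carleman weights of Fursikov--Imanuvilov type \cite{FI}, whose construction requires the control region to have interior points.

Control sets which are only measurable call for estimates of propagation of smallness. For deterministic equations, we refer to \cite{AEWZ,BM} and to the recent paper of Wang and Zhang \cite{WZ} on the Dirichlet heat equation with a bounded space-time potential. For \emph{forward} stochastic equations, controllability from measurable sets is known when the noise coefficient does not depend on the space variable \cite{YZ}, and on the torus when the coefficients are analytic in space \cite{LW,LiuWu}. For \emph{backward} stochastic equations, L\"u and Yin \cite{LY} allow, in convex domains, the product of a measurable set of times and an open spatial set. The case of a general measurable set is left aside in \cite[Remarks 2.8 and 2.10]{LiuWu}, even for analytic coefficients on the torus.

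The present paper settles this case for the equations of \cite{BBEM}, under no further assumption on the domain or the coefficients. It also covers control sets that move with the noise.

Let $T>0$ and let $G\subset\mathbb{R}^N$, $N\geq2$, be a bounded connected open set with $C^2$ boundary $\Gamma$, outer unit normal $\nu$ and surface measure $dS$. We write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, with augmented natural filtration $\{\cF_t\}$. The subscript $\cF$ on a space of processes indicates progressive measurability, and $|\cdot|_\infty$ is the essential supremum in all variables. We set
$$\LL=L^2(G)\times L^2(\Gamma),\qquad \mathbb{H}^k=\{(y,y_\Gamma)\in H^k(G)\times H^k(\Gamma):\ y|_\Gamma=y_\Gamma\},\quad k=1,2.$$
The norm and inner product of $\LL$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For measurable $F\subset G$, $\|\cdot\|_F$ is the norm of $L^2(F)$ and $|F|$ is the Lebesgue measure.

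A \emph{control set} is a set $\cD\subset\Omega\times Q$ which is measurable for the product of the progressive $\sigma$-field and the Borel $\sigma$-field of $G$. Its sections are denoted by $\cD(\omega)\subset Q$ and $\cD_t(\omega)\subset G$. It is \emph{deterministic} if $\cD(\omega)$ does not depend on $\omega$. We study the system
\begin{equation}\label{back}
{\small\begin{cases}
dy+\dv(A\nabla y)\,dt=(a_1y+a_2Y+B\cdot\nabla y+\one_{\cD}u)\,dt+Y\,dW&\text{in }Q,\\
dy_\Gamma+\dv_\Gamma(A_\Gamma\nabla_\Gamma y_\Gamma)\,dt-\partial_\nu^Ay\,dt\\
\qquad=(b_1y_\Gamma+b_2\widetilde Y+B_\Gamma\cdot\nabla_\Gamma y_\Gamma)\,dt+\widetilde Y\,dW&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=T}=(y_T,y_{\Gamma,T})&\text{in }G\times\Gamma,
\end{cases}}
\end{equation}
where $\partial_\nu^Ay=A\nabla y\cdot\nu$, and $\nabla_\Gamma$, $\dv_\Gamma$ are the tangential gradient and divergence. The following assumptions are in force throughout.
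\begin{enumerate}
\item $A$ and $A_\Gamma$ are adapted fields of symmetric matrices. For some $\beta\in(0,1]$, almost surely, their eigenvalues lie in $[\beta,\beta^{-1}]$ and they are Lipschitz in $(t,x)$ with constant $\beta^{-1}$.
\item The real coefficients $a_1,a_2,B$ on $G$ and $b_1,b_2,B_\Gamma$ on $\Gamma$ are bounded and progressively measurable.
\end{enumerate}
They are satisfied in the setting of \cite{BBEM}. We put
\begin{gather*}
K_1=|a_1|_\infty^{2/3}+|b_1|_\infty^{2/3}+|a_2|_\infty^2+|b_2|_\infty^2+|B|_\infty^2+|B_\Gamma|_\infty^2,\\
K_2=|a_1|_\infty+|b_1|_\infty+|a_2|_\infty^2+|b_2|_\infty^2+|B|_\infty^2+|B_\Gamma|_\infty^2,\\
K=1+\frac1T+K_1+TK_2,\qquad \theta=1+|a_2|_\infty^2+|b_2|_\infty^2.
\end{gather*}

Our main result reads as follows.

\begin{thm}\label{thm1}
For every $m>0$ there is $C=C(G,\beta,m)$ with the following property. Let $T>0$ and let $\cD$ be a control set such that
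\begin{equation}\label{size}
|\cD(\omega)|\geq mT\qquad\PP\textnormal{-a.s.}
\end{equation}
For every $(y_T,y_{\Gamma,T})\in L^2_{\cF_T}(\Omega;\LL)$ there is $\hat u\in L^2_\cF(0,T;L^2(G))$ such that the solution of \eqref{back} satisfies $(y(0),y_\Gamma(0))=(0,0)$ a.s., and such that the following bounds hold.
\begin{enumerate}
\item[(i)] If $\cD$ is deterministic, then
$$\E\int_Q\hat u^2\,dxdt+\operatorname*{ess\,sup}_{(t,x)\in Q}\E\,\hat u(t,x)^2\leq e^{CK}\,\E\|(y_T,y_{\Gamma,T})\|^2.$$
\item[(ii)] In general,
$$\E\int_Q\hat u^2\,dxdt\leq e^{C\theta(K+T)}\,\E\|(y_T,y_{\Gamma,T})\|^2.$$
\end{enumerate}
\end{thm}

\begin{rmk}
Theorem 1.1 of \cite{BBEM} is the $L^2$ bound in \textnormal{(i)} for $\cD=(0,T)\times G_0$ with $G_0\Subset G$ open, and $K$ is the same quantity as there. Here $\cD$ may be any measurable subset of $Q$ of positive measure. It need not be a product, have interior points, or stay away from $\Gamma$, and $C$ depends on it only through $m$. For fixed $m$ and fixed bounds on the coefficients, both costs are at most $e^{C/T}$ for small $T$.
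\end{rmk}

\begin{rmk}
Condition \eqref{size} cannot be replaced by ``$|\cD(\omega)|>0$ a.s.''; see Proposition \ref{counter}. We do not claim that the exponent in \textnormal{(ii)} is optimal, and we do not consider controls supported on $\Gamma$.
\end{rmk}

The adjoint of \eqref{back} is the forward equation
\begin{equation}\label{forw}
{\small\begin{cases}
dz-\dv(A\nabla z)\,dt=(-a_1z+\dv(zB))\,dt-a_2z\,dW&\text{in }Q,\\
dz_\Gamma-\dv_\Gamma(A_\Gamma\nabla_\Gamma z_\Gamma)\,dt+\partial_\nu^Az\,dt\\
\qquad=(-b_1z_\Gamma-z_\Gamma B\cdot\nu+\dv_\Gamma(z_\Gamma B_\Gamma))\,dt-b_2z_\Gamma\,dW&\text{on }\Sigma,\\
z_\Gamma=z|_\Gamma&\text{on }\Sigma,\\
(z,z_\Gamma)|_{t=0}\in L^2_{\cF_0}(\Omega;\LL).
\end{cases}}
\end{equation}
From now on one letter denotes a bulk--surface pair, so that $\|z(t)\|$ includes the boundary component. Theorem \ref{thm1} follows from the next observability inequalities.

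\begin{thm}\label{thm2}
For every $m>0$ there is $C=C(G,\beta,m)$ such that the following holds for every control set satisfying \eqref{size}.
\begin{enumerate}
\item[(i)] If $\cD$ is deterministic, there is a measurable $\cD'\subset\cD$ with $|\cD'|\leq|G|$ such that every solution of \eqref{forw} satisfies
$$\big(\E\|z(T)\|^2\big)^{1/2}\leq e^{CK}\int_{\cD'}\big(\E\,z(t,x)^2\big)^{1/2}\,dxdt.$$
\item[(ii)] In general, every solution of \eqref{forw} satisfies
$$\E\|z(T)\|^2\leq e^{C\theta(K+T)}\,\E\int_Q\one_\cD\,z^2\,dxdt.$$
\end{enumerate}
\end{thm}

The main step is an estimate at a single time. For $0<m\leq|G|$ and $f\in\LL$, let
$$O_m(f)=\inf\{\|f\|_F:\ F\subset G\text{ measurable},\ |F|\geq m\}.$$
This is a Lipschitz function of $f$.

\begin{thm}\label{thm3}
There are $C_0\geq1$ and $c>0$, depending on $G$ and $\beta$, and for each $m\in(0,|G|]$ a constant $C=C(G,\beta,m)$, with the following property. Let $\lambda\geq C(1+K_1)$, $h=C_0/\lambda$ and $h\leq t\leq T$. Let $z$ solve the equations in \eqref{forw} on $[t-h,t]$, with $z(t-h)\in L^2_{\cF_{t-h}}(\Omega;\LL)$.
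\begin{enumerate}
\item[(i)] For every measurable $F\subset G$ with $|F|\geq m$,
$$\big(\E\|z(t)\|^2\big)^{1/2}\leq e^{C\lambda}\int_F\big(\E\,z(t,x)^2\big)^{1/2}dx+e^{-c\lambda}\big(\E\|z(t-h)\|^2\big)^{1/2}.$$
\item[(ii)] If also $\lambda\geq C\theta^2$, then
$$\E\Big(\|z(t)\|^2-e^{C\lambda}O_m(z(t))^2\Big)_+\leq e^{-c\lambda/\theta}\,\E\|z(t-h)\|^2.$$
\end{enumerate}
\end{thm}

\begin{rmk}
Letting $\lambda\to\infty$ in \textnormal{(ii)} gives a unique continuation property for \eqref{forw}. For each $t\in(0,T]$, almost surely, either $z(t)=0$ in $\LL$, or $z(t,x)\neq0$ for almost every $x\in G$.
\end{rmk}

We now describe the proof and its sources. Since $a_2$ is only bounded, the usual exponential change of unknown that removes the noise is not available. We show instead that on each parabolic cell of small size $\delta$, the function $z$ lies within relative distance $(\varepsilon\delta)^{1/2}$ of a solution of the equation without noise and lower-order terms. This holds in mean square, and also, with high probability, on all cells at once. Gluing these solutions transfers deterministic Carleman estimates to $z$. Propagation of smallness is then proved with no further stochastic calculus.

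Several ideas are borrowed. Deterministic Carleman estimates are transferred to stochastic equations, by duality and in mean square, in \cite{Liu,BBEM}. Gaussian weights for parabolic doubling inequalities come from \cite{Poon,EFV}. Weights of the type used here near the boundary appear in \cite{BP} and, for dynamic boundary conditions, in \cite{CEMZ}. The use of surface diffusion to absorb tangential gradients is from \cite{MMS}. Reducing a doubling index by subdividing cubes is the method of Logunov and Malinnikova \cite{LM} for elliptic equations. Wang and Zhang \cite{WZ} also reduce a parabolic frequency to a fixed threshold, by a different argument based on Hermite functions. The final telescoping goes back to \cite{Miller,PW}, and we use a stopping-time version of the subdivision of \cite{WZ}.

Section \ref{sec2} recalls well-posedness and proves the local approximation. Section \ref{sec3} contains the Carleman estimates. Theorems \ref{thm3} and \ref{thm2} are proved in Section \ref{sec4}, and Theorem \ref{thm1} in Section \ref{sec5}.

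\section{Well-posedness and local approximation of solutions}\label{sec2}

A constant is called \emph{structural} if it depends only on $G$ and $\beta$. The letters $C$ and $c$ denote positive structural constants, unless another dependence is indicated.

\subsection{Weak solutions}
We identify $\LL$ with $L^2(\overline G,\mathfrak m)$, where $\mathfrak m=dx+dS$. The symbol $\iint$ denotes integration against $dt\,d\mathfrak m$. For a pair $z$, the symbol $\nabla z$ stands for $\nabla z$ in $G$ and $\nabla_\Gamma z_\Gamma$ on $\Gamma$. Likewise $\mathbf A=(A,A_\Gamma)$, $\mathbf B=(B,B_\Gamma)$ and $\mathbf a_i=(a_i,b_i)$. A weak solution of \eqref{forw} is a process $z\in L^2_\cF(0,T;\mathbb H^1)$ such that, for all $\eta\in\mathbb H^1$,
\begin{equation}\label{weak}
d(z,\eta)+(\mathbf A\nabla z,\nabla\eta)\,dt=-(\mathbf a_1z,\eta)\,dt-(z\mathbf B,\nabla\eta)\,dt-(\mathbf a_2z,\eta)\,dW.
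\end{equation}
By the variational theory (see \cite{KR,Zhou} and \cite[Section 2]{BBEM}), equations \eqref{back} and \eqref{forw} have unique weak solutions. The states $y$ and $z$ belong to $L^2_\cF(\Omega;C([0,T];\LL))$, and It\^o's formula holds for their inner products. In particular,
\begin{equation}\label{dual}
\E(y(T),z(T))-\E(y(0),z(0))=\E\int_Q\one_\cD\,uz\,dxdt.
\end{equation}

\begin{lm}\label{energy}
For a structural constant $C_e$, the process $\Xi_t=e^{-C_eK_2t}\|z(t)\|^2$ is a continuous supermartingale. Moreover,
$$\E\Big[\sup_{s\leq t\leq s+h}\|z(t)\|^4\,\Big|\,\cF_s\Big]\leq4e^{CK_2h}\|z(s)\|^4.$$
\end{lm}

\begin{proof}
By It\^o's formula and Young's inequality, $d\Xi$ is the sum of a nonpositive drift and of $\Xi g\,dW$. Here $g=-2(\mathbf a_2z,z)/\|z\|^2$, with $g=0$ when $z=0$, so that $g^2\leq4K_2$. Let $\mathcal E$ be the stochastic exponential of $\int_s^\cdot g\,dW$. Then $\Xi/\mathcal E$ is nonincreasing, and so $\Xi_t\leq\Xi_s\mathcal E_t$. Both claims follow, the second one by Doob's inequality.
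\end{proof}

From here to the end of the proof of Theorem \ref{thm3}, we translate time so that the observation time is $0$. Thus $z$ solves \eqref{weak} on $[-h,0]$, where $0<h\leq1$. For fixed $\omega$, define
$$\cP\phi=\big(\phi_t-\dv(A\nabla\phi),\ \partial_t\phi_\Gamma-\dv_\Gamma(A_\Gamma\nabla_\Gamma\phi_\Gamma)+\partial_\nu^A\phi\big),$$
$$\WW=\{\phi\in H^1(-h,0;\LL)\cap L^2(-h,0;\mathbb H^2):\ \phi(-h)=0\}.$$
We use the following standard fact: \emph{a weak solution of $\cP\phi=f\in L^2(-h,0;\LL)$ with $\phi(-h)=0$ belongs to $\WW$.} Indeed, the form $(\mathbf A\nabla\cdot,\nabla\cdot)$ on $\mathbb H^1$ is symmetric, quasi-coercive and Lipschitz in time, so $\phi\in H^1(-h,0;\LL)$ by maximal regularity \cite{ADLO}. At almost every time, $\phi$ then solves an elliptic problem with data in $\LL$. After flattening $\Gamma$ by $C^2$ charts, tangential difference quotients show that its tangential derivatives are in $\mathbb H^1$. The bulk equation gives the remaining second derivative.

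\subsection{Approximation on parabolic cells}
For each $\delta=2^{-j}$, $j\geq0$, fix a maximal $\delta$-separated set $\{x_i\}\subset\overline G$. A \emph{cell of size $\delta$} is a set
$$\Pi=I_\Pi\times\{x\in\overline G:|x-x_i|<3\delta\},\qquad I_\Pi=\{t\leq0:|t+k\delta^2|<3\delta^2\},$$
with $k\geq0$ an integer. The cells of a given size have bounded overlap, and each has measure at least $c\delta^{N+2}$. We fix a smooth partition of unity $\{\zeta_\Pi\}$ on $(-\infty,0]\times\overline G$, where $\zeta_\Pi$ is supported in $\{|t+k\delta^2|\leq2\delta^2,\ |x-x_i|\leq2\delta\}$ and
$$|\zeta_\Pi|+\delta|\nabla\zeta_\Pi|+\delta^2|\cP\zeta_\Pi|\leq C.$$

Suppose that $I_\Pi\subset[-h,0]$. Let $v_\Pi$ vanish at the left endpoint of $I_\Pi$ and solve on $I_\Pi$, for all $\eta\in\mathbb H^1$,
$$d(v_\Pi,\eta)+(\mathbf A\nabla v_\Pi,\nabla\eta)\,dt=-(\one_\Pi\mathbf a_1z,\eta)\,dt-(\one_\Pi z\mathbf B,\nabla\eta)\,dt-(\one_\Pi\mathbf a_2z,\eta)\,dW.$$
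Set
$$\phi_\Pi=z-v_\Pi,\qquad e_\Pi=\sup_{I_\Pi}\|v_\Pi\|^2+\int_{I_\Pi}\|\nabla v_\Pi\|^2dt.$$
Almost surely, $\phi_\Pi$ is a weak solution of $\cP\phi_\Pi=0$ in $\Pi$, including the boundary equation when $\Pi$ meets $\Gamma$. There are countably many cells, and we discard the exceptional null sets once and for all.

The next definition lets us treat mean-square and pathwise estimates together.

\begin{df}\label{defH}
Let $\bE$ be the expectation for either $\PP(\cdot\,|\,\Omega')$, where $\Omega'\in\cF_{-h}$ and $\PP(\Omega')>0$, or the Dirac mass at a point of $\Omega$. Let $\varsigma\geq0$ be a constant, and put
$$U(t,x)=\big(\bE\,z(t,x)^2+\varsigma^2\big)^{1/2}.$$
For $\varepsilon\in(0,1]$ and $\lambda\geq1$, we call $(\bE,\varsigma)$ \emph{$(\varepsilon,\lambda)$-admissible} if the following two conditions hold.
\begin{enumerate}
\item[(a)] Every cell of size $\delta\leq1/\lambda$ with $I_\Pi\subset[-h,0]$ satisfies
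$$\bE\,e_\Pi\leq\frac{\varepsilon}{\delta}\iint_\Pi U^2.$$
\item[(b)] There is a nonrandom field $\bar A(x)$ of symmetric matrices, with eigenvalues in $[\beta,\beta^{-1}]$, such that $\sup_x|A(-h,x)-\bar A(x)|\leq1/\lambda$ almost surely for the measure defining $\bE$.
\end{enumerate}
\end{df}

For a Dirac mass, (b) is automatic.

\begin{prop}\label{cells}
For $\varepsilon\in(0,1]$ there are $C_\varepsilon,c_\varepsilon>0$, depending only on $G,\beta,\varepsilon$, such that the following holds for $\lambda\geq C_\varepsilon(1+K_1)$.
\begin{enumerate}
\item[(i)] Condition \textnormal{(a)} holds with $\varsigma=0$ and $\bE=\E[\,\cdot\,|\,\Omega']$, for every $\Omega'\in\cF_{-h}$ of positive probability.
\item[(ii)] Suppose also that $\lambda\geq C_\varepsilon\theta^2$, and let $\varsigma=e^{-\lambda^2}$. Let $\Omega_{\rm bad}$ be the set of $\omega$ such that $\sup_{[-h,0]}\|z\|\leq e^\lambda$ and \textnormal{(a)} fails for the Dirac mass at $\omega$. Then $\PP(\Omega_{\rm bad}\,|\,\cF_{-h})\leq e^{-c_\varepsilon\lambda/\theta}$.
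\end{enumerate}
\end{prop}

\begin{proof}
We work under $\PP(\cdot\,|\,\Omega')$, for which the increments of $W$ after time $-h$ still form a Brownian motion. Fix a cell of size $\delta\leq1/\lambda$. Let $e(t)$ be the quantity $e_\Pi$ computed on $I_\Pi\cap(-\infty,t]$, and let $J(t)$ be the integral of $\|\one_\Pi z\|^2$ over the same interval. Both are continuous and nondecreasing, and start from $0$. Write $J_\Pi=\iint_\Pi z^2$.

In It\^o's formula for $\|v_\Pi(t)\|^2$, the source terms of finite variation are bounded by
$$C(\delta|\mathbf a_1|_\infty+|\mathbf B|_\infty)J(t)^{1/2}e(t)^{1/2}+|\mathbf a_2|_\infty^2J(t).$$
Since $\delta K_1\leq1$, we have $\delta^2|\mathbf a_1|_\infty^2\leq K_1$. Hence, for a structural $C'$,
\begin{equation}\label{ito}
e(t)\leq C'K_1J(t)+C'\sup_{s\leq t}|\mathcal N_s|,\qquad\langle\mathcal N\rangle_t\leq4(\theta-1)e(t)J(t),
\end{equation}
where $\mathcal N=2\int(\one_\Pi\mathbf a_2z,v_\Pi)\,dW$. As $\theta-1\leq K_1$, the Burkholder--Davis--Gundy inequality gives $\bE e_\Pi\leq CK_1\bE J_\Pi$. This proves (i).

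For (ii), let $J_0=\iint_\Pi\varsigma^2$. For $j=2^iJ_0$, $i\geq0$, consider the event
\begin{equation}\label{level}
e_\Pi>\varepsilon\delta^{-1}(J_\Pi+J_0),\qquad j\leq J_\Pi+J_0<2j.
\end{equation}
On this event there is a time $t$ with $e(t)=\varepsilon j/\delta$. If $C_\varepsilon$ is large, then $2C'K_1\leq\varepsilon/(2\delta)$, and \eqref{ito} yields
$$\sup_{s\leq t}|\mathcal N_s|\geq\frac{\varepsilon j}{2C'\delta},\qquad\langle\mathcal N\rangle_t\leq\frac{8\theta\varepsilon j^2}{\delta}.$$
A continuous local martingale starting at $0$ satisfies
$$\PP\big(\exists s:\ |\mathcal N_s|\geq a,\ \langle\mathcal N\rangle_s\leq b\big)\leq2e^{-a^2/(2b)}.$$
So \eqref{level} has probability at most $2e^{-c\varepsilon/(\theta\delta)}$.

When $\sup\|z\|\leq e^\lambda$, we have $J_\Pi\leq6e^{2\lambda}$, while $J_0\geq ce^{-2\lambda^2}\delta^{N+2}$. Thus at most $C\delta^{-2}$ values of $i$ occur. There are at most $C\delta^{-N-2}$ relevant cells of size $\delta$. Therefore
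$$\PP(\Omega_{\rm bad}\,|\,\Omega')\leq C\sum_{\delta\leq1/\lambda}\delta^{-N-4}e^{-c\varepsilon/(\theta\delta)},$$
where $\delta$ is dyadic. The number $x=1/(\theta\delta)$ satisfies $x\geq\lambda/\theta\geq C_\varepsilon\theta$, and so $\delta^{-1}\leq x^2$. For large $C_\varepsilon$, the right-hand side is thus at most $e^{-c\varepsilon\lambda/(2\theta)}$. Since $\Omega'$ is arbitrary, (ii) follows.
\end{proof}

\section{Carleman estimates for forward stochastic parabolic equations}\label{sec3}

We first prove deterministic estimates for $\cP$, with $\omega$ fixed, and then transfer them to $U$. All the deterministic estimates take the form
\begin{equation}\label{car}
\iint e^{2\ell}\phi^2\leq C_*\frac{r^4}{\mu^3}\iint e^{2\ell}|\cP\phi|^2+C_*\frac{r^2}{\mu}\,\|(e^{\ell}\phi)(0)\|_{\cO}^2,
\end{equation}
where $r\leq1$ is a length, $\mu\geq1$ is a large parameter and $\cO\subset G$. We write $q(y,r)=y+[-r,r]^N$. For $\xi\in\mathbb R^N$, $|\xi|_\infty$ is the maximum norm.

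\subsection{Deterministic estimates}

\begin{lm}\label{elliptic}
Let $\ell$ be Lipschitz, $\phi\in\WW$ and $a>0$. If $\ell_t+\mathbf A\nabla\ell\cdot\nabla\ell\leq-a\mu^2/r^2$ a.e. on the support of $\phi$, then \eqref{car} holds with $\cO=\emptyset$ and $C_*=a^{-2}$.
\end{lm}

\begin{proof}
For $w=e^\ell\phi$ we have
$$\iint w\,e^\ell\cP\phi=\tfrac12\|w(0)\|^2+\iint\mathbf A\nabla w\cdot\nabla w-\iint(\ell_t+\mathbf A\nabla\ell\cdot\nabla\ell)w^2.$$
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

In the rest of this subsection, $\nabla$ is the full Euclidean gradient, also at points of $\Gamma$. Let $\ell\in W^{2,\infty}((-h,0)\times G)$ and let $\kappa$ be Lipschitz. Put
\begin{gather*}
X=A\nabla\ell,\qquad V=\ell_t+X\cdot\nabla\ell,\qquad\hat\kappa=2(\kappa-\dv X),\\
\mathcal M=\hat\kappa A+4X'A-A_t-2(X\cdot\nabla)A,\qquad\mathcal Z=V_t+2X\cdot\nabla V-\hat\kappa V,\\
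P_1w=w_t+2X\cdot\nabla w+\kappa w,\qquad P_2w=\dv(A\nabla w)+Vw,
\end{gather*}
where $X'=(\partial_jX_i)_{i,j}$. For $w=e^\ell\phi$, we have in $G$
\begin{equation}\label{split}
e^\ell\cP\phi=P_1w-P_2w-\tfrac12\hat\kappa w.
\end{equation}

\begin{lm}\label{ident}
For $w\in\WW$,
\begin{align*}
-2\int_{-h}^0\!\int_GP_1w\,P_2w={}&\int_G(A\nabla w\cdot\nabla w-Vw^2)\Big|_{t=0}\\
&+\int_{-h}^0\!\int_G\big(\mathcal M\nabla w\cdot\nabla w+\mathcal Zw^2+2wA\nabla w\cdot\nabla\kappa\big)\\
&+2\int_{-h}^0\!\int_\Gamma\big((X\cdot\nu)(A\nabla w\cdot\nabla w-Vw^2)-P_1w\,\partial_\nu^Aw\big).
\end{align*}
\end{lm}

\begin{proof}
By density, we may take $w$ smooth in time with values in $\mathbb H^2$. Write $\mathcal L=A\nabla w\cdot\nabla w-Vw^2$. Integration by parts gives
\begin{align*}
-2\int_Gw_tP_2w={}&\frac d{dt}\int_G\mathcal L+\int_G(V_tw^2-A_t\nabla w\cdot\nabla w)-2\int_\Gamma w_t\,\partial_\nu^Aw,\\
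-4\int_G(X\cdot\nabla w)P_2w={}&\int_G\big(4X'A-2(X\cdot\nabla)A\big)\nabla w\cdot\nabla w\\
&+\int_G\big(2(X\cdot\nabla V)w^2-2(\dv X)\mathcal L\big)\\
&+\int_\Gamma\big(2(X\cdot\nu)\mathcal L-4(X\cdot\nabla w)\partial_\nu^Aw\big),\\
-2\int_G\kappa wP_2w={}&\int_G(2\kappa\mathcal L+2wA\nabla w\cdot\nabla\kappa)-2\int_\Gamma\kappa w\,\partial_\nu^Aw.
\end{align*}
We add these identities and integrate in time.
\end{proof}

The first application is an interior estimate with a Gaussian weight.

\begin{lm}\label{gauss}
Given $\sigma_*\in(0,1]$, $\sigma_1\geq2$ and $L\geq1$, there is $\Theta=\Theta(N,\beta,\sigma_*,\sigma_1,L)$ with the following property. Let $\mu\geq\Theta$, $r\leq1/\Theta$, $q(y,Lr)\subset G$ and $\sigma_0\in[\sigma_*,1]$. Let $A_0$ be a constant symmetric matrix with eigenvalues in $[\beta,\beta^{-1}]$. Put
$$\xi=\frac{x-y}r,\qquad\sigma=\sigma_0-\frac{\mu t}{r^2},\qquad f(\sigma)=2\log\frac{\sigma_1}\sigma+\frac\sigma{\sigma_1},$$
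$$\ell=\mu\Big(f(\sigma)-\frac{A_0^{-1}\xi\cdot\xi}{8\sigma}\Big).$$
Assume that $|A-A_0|\leq1/\Theta$ on $\mathcal S=\{\sigma\leq\sigma_1,\ |\xi|_\infty\leq L\}$. Then \eqref{car} holds for all $\phi\in\WW$ vanishing outside $\mathcal S$, with $C_*=\Theta$ and $\cO=G\cap q\big(y,8r\sqrt{\sigma_0/\beta}\big)$.
\end{lm}

\begin{proof}
By parabolic scaling we may take $y=0$ and $r=1$, the Lipschitz constant of $A$ being now at most $1/(\beta\Theta)$. Constants in this proof may depend on $\sigma_*,\sigma_1,L$, but not on $\Theta$. Let $s=\sigma/\mu$, $g(t)=\mu f(\sigma)$ and $H=A_0^{-1}x\cdot x$. Then $s_t=-1$, $\ell=g-H/(8s)$ and
$$g'=\mu^2\Big(\frac2\sigma-\frac1{\sigma_1}\Big),\qquad g''=\frac{2\mu^3}{\sigma^2}.$$
Choose $\kappa=\frac1{2s}+\frac\mu{8\sigma_1}-\frac N{4s}$. If $A=A_0$, then
$$X=-\frac x{4s},\qquad V=g'-\frac H{16s^2},\qquad\hat\kappa=\frac1s+\frac\mu{4\sigma_1}.$$
In that case, on $\mathcal S$,
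$$\mathcal M=\frac\mu{4\sigma_1}A_0,\qquad\mathcal Z=g''-\hat\kappa g'+\frac\mu{4\sigma_1}\frac H{16s^2}\geq\frac{\mu^3}{2\sigma\sigma_1}.$$
For the actual matrix $A$, the quantities $\mathcal M$ and $\mathcal Z$ change by $O(\mu/\Theta)$ and $O(\mu^3/\Theta)$. Thus $\mathcal M\geq c\mu$ as a quadratic form and $\mathcal Z\geq c\mu^3$, once $\Theta$ is large.

We may also assume $A\leq\frac32A_0$ on $\mathcal S$. Then
$$V(0,x)\leq\mu^2\Big(\frac2{\sigma_0}-\frac H{32\sigma_0^2}\Big).$$
This is at most $C\mu^2$, and it is nonpositive outside $\cO$ because $H\geq\beta|x|_\infty^2$. Lemma \ref{ident} has no boundary terms here. Together with \eqref{split}, it gives
$$c\mu^3\iint w^2-C\mu^2\|w(0)\|_\cO^2\leq\iint|P_1w-P_2w|^2\leq2\iint e^{2\ell}|\cP\phi|^2+C\mu^2\iint w^2.$$
The last term is absorbed for large $\mu$.
\end{proof}

The second application reaches the boundary. Let $d(x)=\operatorname{dist}(x,\Gamma)$.

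\begin{lm}\label{bdry}
There are structural constants $c_0,R\in(0,1)$ and $\gamma\in(\frac12,1)$ with the following property. Put
$$\sigma=1-\lambda t,\qquad\ell=c_0\lambda\Big(\frac{R^2}{8\sigma^\gamma}-\frac{(R-d(x))_+^2}\sigma\Big),\qquad G'=\{x\in G:d(x)>R/2\}.$$
For each $\bar\sigma>1$ there is $\Theta=\Theta(G,\beta,\bar\sigma)$ such that, for $\lambda\geq\Theta$, estimate \eqref{car} holds with $r=1$, $\mu=\lambda$, $\cO=G'$ and $C_*=\Theta$, for all $\phi\in\WW$ vanishing where $\sigma\geq\bar\sigma$.
\end{lm}

\begin{proof}
Fix $\psi\in C^2(\overline G)$ equal to $d$ in a collar of $\Gamma$, and take $R$ smaller than the width of this collar. Let
$$s=\frac\sigma\lambda,\qquad\Psi=(R-d)_+,\qquad\alpha=A\nabla\psi\cdot\nabla\psi,\qquad g(t)=\frac{c_0\lambda R^2}{8\sigma^\gamma}.$$
Then $\ell=g-c_0\Psi^2/s$ is in $W^{2,\infty}$, $g'=\gamma g/s>0$ and $g''=(1+\gamma)g'/s$. The function $\alpha$ is Lipschitz and nonnegative, and $\alpha\geq\beta$ in the collar. We choose first $c_0$ small, then $R$ small, then
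$$\gamma=1-\beta^2c_0^2R,$$
and finally $\lambda$ large, so that $s\leq\bar\sigma/\lambda$ is small. In Steps 1 and 2, the constants $C$ and those implicit in $O(\cdot)$ do not depend on these choices.

\emph{Step 1. The bulk terms.} We have
$$X=\frac{2c_0\Psi}sA\nabla\psi,\qquad\dv X=\frac{-2c_0\alpha\one_{\{d<R\}}+O(c_0R)}s,$$
$$V=g'-V_0,\qquad V_0=\frac{c_0\Psi^2(1-4c_0\alpha)}{s^2},$$
where $1-4c_0\alpha\geq\frac12$. Choose $\kappa=(1-c_0\beta-2c_0\alpha)/s$. Then
$$s\hat\kappa=2-2c_0\beta-4c_0\alpha\one_{\{d\geq R\}}+O(c_0R).$$
Since $|X|+|X'|\leq Cc_0/s$, we get $\mathcal M\geq\beta/s$. Next,
$$\mathcal Z=(g''-\hat\kappa g')+(\hat\kappa V_0-\partial_tV_0-2X\cdot\nabla V_0).$$
The first bracket is at least $(2c_0\beta-(1-\gamma)-Cc_0R)g'/s\geq c_0\beta g'/s$. The second one vanishes for $d\geq R$. For $d<R$ we have
$$s\,\partial_tV_0=(2+O(c_0s))V_0,\qquad2s\,X\cdot\nabla V_0=(-8c_0\alpha+O(c_0R))V_0,$$
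so the second bracket equals $c_0(8\alpha-2\beta+O(R+s))V_0/s\geq0$. Hence $\mathcal Z\geq c_0\beta g'/s$.

\emph{Step 2. The surface terms.} On $\Gamma$ the weight depends only on $t$. With $p=2c_0R/s$ and $\mathsf n=\partial_\nu^Aw$, we have there
$$X\cdot\nu=-p\alpha,\qquad X\cdot\nabla w=-p\,\mathsf n,\qquad V=\ell_t+\alpha p^2,$$
$$\ell_{tt}=\frac{(1+\gamma)\ell_t}s-\frac{(1-\gamma)c_0R^2}{s^3}.$$
Let $\kappa_\Gamma(t)=(1+\gamma-\operatorname{sgn}\ell_t)/(2s)$; this function will not be differentiated. Put
$$P_1^\Gamma w=w_t+\kappa_\Gamma w,\qquad P_2^\Gamma w=\dv_\Gamma(A_\Gamma\nabla_\Gamma w)-\mathsf n+\ell_tw.$$
On $\Gamma$,
\begin{equation}\label{splitG}
e^\ell\cP\phi=P_1^\Gamma w-P_2^\Gamma w+(p\alpha-\kappa_\Gamma)w.
\end{equation}
Integrating by parts on $\Gamma$, we obtain
\begin{align*}
-2\int_{-h}^0\!\int_\Gamma P_1^\Gamma w\,P_2^\Gamma w={}&\int_\Gamma(A_\Gamma\nabla_\Gamma w\cdot\nabla_\Gamma w-\ell_tw^2)\Big|_{t=0}\\
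&+\int_{-h}^0\!\int_\Gamma(2\kappa_\Gamma A_\Gamma-\partial_tA_\Gamma)\nabla_\Gamma w\cdot\nabla_\Gamma w\\
&+\int_{-h}^0\!\int_\Gamma\big((\ell_{tt}-2\kappa_\Gamma\ell_t)w^2+2\mathsf n(w_t+\kappa_\Gamma w)\big).
\end{align*}
Add this to the identity of Lemma \ref{ident}, and let $\mathcal B$ be the total integrand on $(-h,0)\times\Gamma$. The terms $\mathsf nw_t$ cancel. Splitting $\nabla w$ into its normal and tangential parts gives
$$\alpha\,A\nabla w\cdot\nabla w=\mathsf n^2+\alpha\,A\nabla_\Gamma w\cdot\nabla_\Gamma w-(A\nabla_\Gamma w\cdot\nu)^2\leq\mathsf n^2+C|\nabla_\Gamma w|^2.$$
Also, $2\kappa_\Gamma\geq1/(2s)$ and $\ell_{tt}-2\kappa_\Gamma\ell_t=|\ell_t|/s-\beta^2p^3/8$. Therefore
\begin{align*}
\mathcal B\geq{}&2p\,\mathsf n^2-\frac Cs|\mathsf n||w|+\Big(\frac\beta{2s}-C-Cp\Big)|\nabla_\Gamma w|^2\\
&+\Big(\frac1s-Cp\Big)|\ell_t|w^2+\Big(2-\frac18\Big)\beta^2p^3w^2.
\end{align*}
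For small $c_0R$ and then small $s$, this yields $\mathcal B\geq\beta^2p^3w^2$.

\emph{Step 3. Conclusion.} At $t=0$ we have $s=1/\lambda$ and $g'\leq c_0R^2\lambda^2/8$. Thus $V\leq0$ where $d\leq R/2$, $V\leq\lambda^2$ everywhere, and $\ell_t\leq0$ on $\Gamma$. The terms at $t=0$ are therefore bounded below by $-\lambda^2\|w(0)\|_{G'}^2$.

From now on, constants may depend on $\bar\sigma$. On the support of $w$, $1/s$ is comparable to $\lambda$ and $g'$ to $\lambda^2$. Since $|\nabla\kappa|\leq C\lambda$, the term $2wA\nabla w\cdot\nabla\kappa$ is absorbed by the terms of Step 1. Using \eqref{split} and \eqref{splitG}, we arrive at
$$c\lambda^3\iint w^2\leq2\iint e^{2\ell}|\cP\phi|^2+C\lambda^2\iint w^2+\lambda^2\|w(0)\|_{G'}^2.$$
This proves the lemma for large $\lambda$.
\end{proof}

\subsection{Transfer to the stochastic equation}
Let $(\bE,\varsigma)$ be $(\varepsilon,\lambda)$-admissible. Consider a cylinder $\cR=[-t_1,0]\times\mathcal K$, where $\mathcal K$ is either $\overline G$ or a closed cube in $G$. Let $\delta\leq1/\lambda$ be dyadic, and let $\mathcal J$ be the family of cells of size $\delta$ that meet $\cR$. We always assume that these cells lie in $[-h,0]\times\overline G$. Let $\partial_\delta\cR$ be the union of the cells of $\mathcal J$ that are not contained in $\cR$.

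Let $\ell$ be a nonrandom function whose oscillation on each cell of $\mathcal J$ is at most $C_*$. We write
$$[f]_{\mathcal S}=\sup_t\|(\one_{\mathcal S}f)(t)\|,\qquad\cI=\iint_\cR e^{2\ell}U^2,\qquad\cI_\partial=\iint_{\partial_\delta\cR}e^{2\ell}U^2.$$
We introduce the $\mathbb R^2$-valued functions
$$\mathbf z=(z,\varsigma),\qquad\bphi_\Pi=(\phi_\Pi,\varsigma),\qquad\bphi=\sum_{\Pi\in\mathcal J}\zeta_\Pi\bphi_\Pi.$$
Then $U^2=\bE|\mathbf z|^2$. Since $\cP$ annihilates constants, $\cP\bphi_\Pi=0$ in $\Pi$. In this subsection, constants may depend on $C_*$.

\begin{lm}\label{glue}
The components of $\bphi$ belong to $\WW$ and vanish outside $\cR\cup\partial_\delta\cR$. Moreover,
\begin{gather}
\begin{aligned}
&\bE\|(\one_\cR e^\ell(\mathbf z-\bphi))(0)\|^2+\bE\iint_\cR e^{2\ell}\big(\delta^{-2}|\mathbf z-\bphi|^2+\delta^2|\cP\bphi|^2\big)\\
&\hspace{6cm}\leq C\varepsilon\delta^{-1}(\cI+\cI_\partial),
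\end{aligned}\label{g1}\\
\bE\iint_{\cR^c}e^{2\ell}|\cP\bphi|^2\leq C\delta^{-4}\cI_\partial,\qquad[e^\ell U]_\cR^2\leq C\delta^{-2}(\cI+\cI_\partial).\label{g2}
\end{gather}
\end{lm}

\begin{proof}
Define $\mathcal C_\Pi f=(\cP\zeta_\Pi)f-2\mathbf A\nabla\zeta_\Pi\cdot\nabla f$. In the weak sense, $\cP(\zeta_\Pi\bphi_\Pi)=\mathcal C_\Pi\bphi_\Pi$. The right-hand side is square integrable, so the components of $\zeta_\Pi\bphi_\Pi$ are in $\WW$.

On $\cR$, the sum $\sum_{\mathcal J}\zeta_\Pi$ equals $1$ and its derivatives vanish. In particular $\sum_{\mathcal J}\mathcal C_\Pi\mathbf z=0$ there. Hence, on $\cR$,
$$\mathbf z-\bphi=\sum_{\mathcal J}\zeta_\Pi(v_\Pi,0),\qquad\cP\bphi=-\sum_{\mathcal J}(\mathcal C_\Pi v_\Pi,0).$$
We have $\iint_\Pi v_\Pi^2\leq6\delta^2e_\Pi$ and $\iint|\mathcal C_\Pi v_\Pi|^2\leq C\delta^{-2}e_\Pi$. Now \eqref{g1} follows from (a), the bounded overlap and the oscillation bound on $\ell$.

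Next, test $\cP\bphi_\Pi=0$ with $\tilde\zeta^2\bphi_\Pi$, where $\tilde\zeta$ is a cutoff in $\Pi$ equal to $1$ on the support of $\zeta_\Pi$. This is Caccioppoli's inequality, and with (a) it gives
$$\bE\sup_t\|\zeta_\Pi\bphi_\Pi\|^2+\delta^2\,\bE\iint|\mathcal C_\Pi\bphi_\Pi|^2\leq\frac C{\delta^2}\,\bE\iint_\Pi|\bphi_\Pi|^2\leq\frac C{\delta^2}\iint_\Pi U^2.$$
Only the cells forming $\partial_\delta\cR$ contribute to $\cP\bphi$ outside $\cR$, which proves the first bound in \eqref{g2}. The second follows from $\mathbf z=\sum_{\mathcal J}\zeta_\Pi(\bphi_\Pi+(v_\Pi,0))$ on $\cR$.
\end{proof}

\begin{thm}\label{transfer}
Let $r\leq1$ and $\mu\geq\max(6,\lambda r)$, and let $\delta$ be the dyadic number in $(r/(2\mu),r/\mu]$. In the setting above, assume that $t_1\leq C_*r^2/\mu$ and $\cO\subset\mathcal K$. Assume also that, almost surely for the measure defining $\bE$, estimate \eqref{car} holds for all $\phi\in\WW$ vanishing outside $\cR\cup\partial_\delta\cR$. There is $C=C(G,\beta,C_*)$ such that, if $C\varepsilon r\leq1$, then
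$$[e^\ell U]_\cR\leq C\mu\Big([e^\ell U]_{\partial_\delta\cR}+\|(e^\ell U)(0)\|_\cO\Big).$$
\end{thm}

\begin{proof}
Apply \eqref{car} to both components of $\bphi$ and take $\bE$. Since $r^4/\mu^3\leq8r\delta^3$ and $r^2/\mu\leq2r\delta$, Lemma \ref{glue} gives
$$\cI\leq C\varepsilon r(\cI+\cI_\partial)+C\mu\,\cI_\partial+Cr\delta\,\|(e^\ell U)(0)\|_\cO^2.$$
The term $C\varepsilon r\cI$ is absorbed. We also have $\cI_\partial\leq Cr\delta\,[e^\ell U]^2_{\partial_\delta\cR}$. Inserting these bounds in the second inequality of \eqref{g2}, and using $r/\delta\leq2\mu$, we obtain the result.
\end{proof}

In the variables $\tau=-\mu t/r^2$ and $\xi=(x-y)/r$, the cells used in this theorem have extent at most $6/\mu\leq1$ in each variable. All our weights have the form $\mu\Phi(\tau,\xi)$. Their oscillation on cells is therefore controlled by the Lipschitz constant of $\Phi$.

\section{Propagation of smallness and proof of Theorem \ref{thm2}}\label{sec4}

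In the first two subsections, $(\bE,\varsigma)$ is $(\varepsilon,\lambda)$-admissible and
$$M=\sup_{-h\leq t\leq0}\|U(t)\|.$$

\subsection{Interior observation and doubling}

\begin{lm}\label{global}
There are structural constants $\varepsilon,c_1\in(0,1]$ and $C_0\geq1$ such that, for $h=C_0/\lambda$ and $\lambda$ larger than a structural constant,
$$\|U(0)\|\leq e^{\lambda}\|U(0)\|_{G'}+e^{-c_1\lambda}M.$$
\end{lm}

\begin{proof}
Let $\ell$ and $\sigma$ be as in Lemma \ref{bdry}. Since $\gamma<1$, there are structural $\sigma_1\geq2$ and $c_1\in(0,1]$ such that $\ell\geq4c_1\lambda$ on $\mathcal S=\{\sigma_1\leq\sigma\leq3\sigma_1\}\times\overline G$. Choose a structural $\sigma_2\geq3\sigma_1$ such that $\ell\leq c_1\lambda$ for $\sigma\geq\sigma_2$, and let $C_0=\sigma_2+2$.

Apply Lemma \ref{bdry} and Theorem \ref{transfer} with $r=1$, $\mu=\lambda$ and $\cR=\{\sigma\leq\sigma_2+1\}\times\overline G$. Since $\ell(0,\cdot)\leq\lambda/8$,
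$$e^{4c_1\lambda}[U]_{\mathcal S}\leq C\lambda\big(e^{c_1\lambda}M+e^{\lambda/8}\|U(0)\|_{G'}\big).$$
Next apply Lemma \ref{elliptic} and Theorem \ref{transfer} to the weight $-c_1\lambda^2t/(3\sigma_1)$ on $\cR=\{\sigma\leq2\sigma_1\}\times\overline G$. Now $\partial_\delta\cR\subset\mathcal S$, and so
$$\|U(0)\|\leq C\lambda e^{c_1\lambda}[U]_{\mathcal S}.$$
In both applications $C_*$ is structural, so a structural $\varepsilon$ suffices. Combining the two inequalities and taking $\lambda$ large proves the lemma.
\end{proof}

We fix these values of $\varepsilon,c_1,C_0$, and take $h=C_0/\lambda$. For $q=q(y,r)\subset G$, define
$$E(q)=E(y,r)=\|U(0)\|_{q},\qquad S_\mu(y,r)=\sup_{-r^2/\mu\leq t\leq0}\|U(t)\|_q.$$
It is essential in the next lemma that $C_1$ does not depend on $n$.

\begin{lm}\label{doubling}
There are a structural integer $L\geq4$ and a structural $C_1\geq1$, and for each integer $n\geq1$ a constant $\Theta_n=\Theta_n(G,\beta)\geq L^2$, with the following property. Suppose that
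$$\lambda,\ \mu,\ r^{-1}\geq\Theta_n,\qquad\mu\geq\lambda r,\qquad q(y,Lr)\subset G,\qquad S_\mu(y,Lr)\leq e^\mu S_\mu(y,r).$$
Then, for all $y'\in q(y,r)$ and $L^{-n}r\leq\rho\leq2r/L$,
$$S_\mu(y',L\rho)\leq e^{C_1\mu}E(y',\rho).$$
\end{lm}

\begin{proof}
Use the variables $\tau=-\mu t/r^2$ and $\xi=(x-y')/r$, and put $S=S_\mu(y,Lr)$. Note that $L^2r^2/\mu\leq L^2r/\lambda\leq h$. We have
\begin{equation}\label{d0}
[U]_{\{\tau\leq L^2,\ |\xi|_\infty\leq L-1\}}\leq S,\qquad[U]_{\{\tau\leq1,\ |\xi|_\infty\leq2\}}\geq e^{-\mu}S.
\end{equation}
Set $C_2=1+\beta^{-1}$, $L_1=3C_2+5$ and $\sigma_1=\beta(L-3)^2/16$. Fix $L\geq L_1+3$ so large that $\sigma_1\geq6$ and
\begin{equation}\label{chooseL}
2\log\frac{\sigma_1}4-\frac{N(L_1+1)^2}{8\beta}\geq L_1+4.
\end{equation}
In both steps below, the smallness condition of Theorem \ref{transfer} holds because $r\leq1/\Theta_n$.

\emph{Step 1. A lower bound at earlier times.} The weight $\ell=\mu(C_2\tau-|\xi|_\infty)$ satisfies the assumption of Lemma \ref{elliptic} in $G$ with $a=1$. Take $\cR=\{\tau\leq2,\ |\xi|_\infty\leq L_1\}$. Then $\partial_\delta\cR$ is contained in the union of
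$$\mathcal S_1=\{1\leq\tau\leq3,\ |\xi|_\infty\leq L_1+1\}\quad\text{and}\quad\{\tau\leq3,\ L_1-1\leq|\xi|_\infty\leq L_1+1\}.$$
On the first set $\ell\leq3C_2\mu$, and on the second $\ell\leq-4\mu$. Theorem \ref{transfer} and \eqref{d0} give
$$e^{-3\mu}S\leq C\mu\big(e^{3C_2\mu}[U]_{\mathcal S_1}+e^{-4\mu}S\big).$$
For large $\mu$, it follows that
\begin{equation}\label{d1}
[U]_{\mathcal S_1}\geq e^{-L_1\mu}S.
\end{equation}

\emph{Step 2. The Gaussian weight.} Use Lemma \ref{gauss} with center $y'$, with $L-1$ in place of $L$, and with
$$A_0=\bar A(y'),\qquad\sigma_0=\frac{\beta\rho^2}{64r^2},\qquad\sigma_*=\frac{\beta L^{-2n}}{64}.$$
Then $\cO=q(y',\rho)$. By (b), $|A-A_0|\leq C(\lambda^{-1}+r)$ on the relevant set, so the lemma applies when $\Theta_n$ is large. Take $\cR=\{\sigma\leq\sigma_1-1,\ |\xi|_\infty\leq L-2\}$.

At a point of $\partial_\delta\cR$ we have $\sigma\leq\sigma_1$ and $|\xi|_\infty\leq L-1$, and either $\sigma\geq\sigma_1/2$ or $|\xi|_\infty\geq L-3$. In the first case $\ell\leq\mu f(\sigma)\leq3\mu$. In the second case $\ell\leq\mu(f(\sigma)-2\sigma_1/\sigma)\leq0$. Hence $[e^\ell U]_{\partial_\delta\cR}\leq e^{3\mu}S$.

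On $\mathcal S_1\subset\cR$ we have $1\leq\sigma\leq4$, so $\ell\geq(L_1+4)\mu$ by \eqref{chooseL}. With \eqref{d1}, this gives $[e^\ell U]_\cR\geq e^{4\mu}S$. For large $\mu$, the term on $\partial_\delta\cR$ in Theorem \ref{transfer} is therefore absorbed, and
$$[e^\ell U]_\cR\leq C(n)\,\mu\,e^{\mu f(\sigma_0)}E(y',\rho).$$
Finally, the set $\{\tau\leq L^2\rho^2/r^2,\ |\xi|_\infty\leq L\rho/r\}$ lies in $\cR$, and on it
$$\frac\ell\mu\geq f(\sigma_0)-C_3,\qquad C_3=2\log\Big(1+\frac{64L^2}\beta\Big)+\frac{8NL^2}{\beta^2}.$$
We take $C_1=C_3+1$, and $\Theta_n$ so large that $C(n)\mu\leq e^\mu$.
\end{proof}

\subsection{Propagation of smallness from measurable sets}
We call a cube $q=q(y,r)$ \emph{$\mu$-good} if $q(y,Lr)\subset G$ and
$$S_\mu(y,Lr)\leq e^\mu E(y,r).$$
A $\mu$-good cube is $\mu'$-good for every $\mu'\geq\mu$. The \emph{descendants of generation $j$} of $q$ are the $L^{Nj}$ cubes of radius $L^{-j}r$ that tile $q$. If $q(y',\rho)$ is one of them, then $q(y',L\rho)\subset q(y,Lr)$.

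\begin{lm}\label{block}
There are a structural integer $n$ and a structural $\mu_*\geq6$ with the following property. Let $\lambda,r^{-1}\geq\Theta_n$ and $\mu\geq\max(\mu_*,4C_1\lambda r)$, and let $q=q(y,r)$ be $\mu$-good. Then every descendant $q'$ of generation $n$ is $C_1\mu$-good and satisfies
\begin{equation}\label{loss}
E(q')\geq e^{-(n+1)C_1\mu}E(q).
\end{equation}
The proportion of these descendants that are not $(\mu/4)$-good is at most $1/(4C_1)$.
\end{lm}

\begin{proof}
Choose an integer $j_0\geq1$ with $L^{2j_0}\geq4C_1$, and let $j_1=j_0+\lceil8C_1^2\rceil$. Choose an integer $l$ with $(1-L^{-Nj_1})^l\leq1/(4C_1)$, and let $n=lj_1+2$. Take $\mu_*\geq4C_1\Theta_n$ with $e^{C_1\mu_*}\geq L^{Nj_1/2}$.

Lemma \ref{doubling} applies to $q$. Every descendant $\hat q=q(\hat y,\hat r)$ of generation between $1$ and $n$ therefore satisfies
\begin{equation}\label{b1}
S_\mu(\hat y,L\hat r)\leq e^{C_1\mu}E(\hat q),
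\end{equation}
and so is $C_1\mu$-good. If $y'$ is the center of $q'$, then $E(q)\leq E(y',2r)$. Using Lemma \ref{doubling} with $\rho=2r/L$, and then with $\rho=r/L,\dots,L^{-n}r$, we obtain \eqref{loss}.

Now let $\hat q$ have generation $i$, with $1\leq i\leq n-j_1-1$. We claim that $\hat q$ has a descendant $q^*$, $j_1$ generations below it, such that every cube of generation $n$ inside $q^*$ is $(\mu/4)$-good.

Choose $q^*$, with center $y^*$, such that $E(q^*)\geq L^{-Nj_1/2}E(\hat q)$. Put
$$\mu'=\frac\mu{4C_1},\qquad s_j=S_{\mu'}(y^*,L^{-j}\hat r)\quad(j_0\leq j\leq j_1).$$
By the choice of $j_0$, $s_{j_0}\leq S_\mu(\hat y,L\hat r)$. Also $s_{j_1}\geq E(q^*)$. Thus \eqref{b1} gives
$$s_{j_0}\leq e^{2C_1\mu}s_{j_1}\leq e^{(j_1-j_0)\mu'}s_{j_1}.$$
Consequently $s_{j-1}\leq e^{\mu'}s_j$ for some $j\in(j_0,j_1]$. Lemma \ref{doubling} then applies with center $y^*$, radius $L^{-j}\hat r$ and parameter $\mu'$. A cube of generation $n$ inside $q^*$ has its center in $q(y^*,L^{-j}\hat r)$, and its radius lies between $L^{-n-j}\hat r$ and $L^{-1-j}\hat r$. It is therefore $C_1\mu'$-good, which proves the claim.

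Apply the claim successively in generations $i=1,\,1+j_1,\dots,1+(l-1)j_1$, each time removing the cubes $q^*$ from those that remain. Each step removes a proportion $L^{-Nj_1}$. The proportion left at the end is $(1-L^{-Nj_1})^l\leq1/(4C_1)$.
\end{proof}

We fix $n$ and $\mu_*$. The next lemma treats the cubes at which the subdivision will stop.

\begin{lm}\label{base}
For $\eta\in(0,1)$ there are $r_\eta\in(0,L^{-2}]$ and $c_\eta>0$, depending only on $G,\beta,\eta$, such that the following holds. If $q=q(y,r)$ is $\mu_*$-good, $r\leq r_\eta$ and $\lambda r\leq\mu_*$, then
$$|\{x\in q:U(0,x)<c_\eta E(q)\}|\leq\eta|q|.$$
\end{lm}

\begin{proof}
Let $\cR=[-r^2/\mu_*,0]\times q(y,2r)$. We first show that for each $\vartheta>0$ there is $C_\vartheta=C(G,\beta,\eta,\vartheta)$ such that
\begin{equation}\label{compact}
\|\phi(0)\|_q^2\leq\frac\vartheta{r^2}\iint_\cR\phi^2+C_\vartheta\Big(\|\phi(0)\|_F^2+r^2\iint_\cR|\cP\phi|^2\Big)
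\end{equation}
whenever $r\leq1/C_\vartheta$, $\phi\in\WW$, $F\subset q$ and $|F|\geq\eta|q|$.

Suppose not, and rescale to $y=0$, $r=1$. We get uniformly elliptic matrices $A_k$ whose Lipschitz constants tend to $0$, with operators $\cP_k$. We also get sets $F_k\subset q$ with $|F_k|\geq\eta|q|$, and functions $\phi_k$ bounded in $L^2(\cR)$, such that
$$\|\phi_k(0)\|_q=1,\qquad\|\phi_k(0)\|_{F_k}\to0,\qquad\cP_k\phi_k\to0\ \text{ in }L^2(\cR).$$
By interior parabolic estimates, $\phi_k$ is bounded in $H^1_tL^2_x\cap L^2_tH^2_x$ away from the bottom and the sides of $\cR$. In particular $\phi_k(0)$ is bounded in $H^1(q)$. Along a subsequence, $A_k$ tends to a constant matrix, $\phi_k$ tends weakly to a solution $\phi$ of the limiting homogeneous equation, and $\phi_k(0)\to\phi(0)$ in $L^2(q)$. The function $\phi(0,\cdot)$ is real analytic near $q$ and has norm $1$, so its zero set is a null set. Hence $\inf_k\|\phi(0)\|_{F_k}>0$, a contradiction. This proves \eqref{compact}.

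Now apply Lemma \ref{glue} on $\cR$ with $\ell=0$ and dyadic $\delta\in(r/(2\mu_*),r/\mu_*]$. Since $q$ is $\mu_*$-good, $\cI+\cI_\partial\leq Cr^2E(q)^2$. By \eqref{g1},
$$\bE\iint_\cR|\bphi|^2\leq Cr^2E(q)^2,\qquad\bE\|(\mathbf z-\bphi)(0)\|_q^2+r^2\,\bE\iint_\cR|\cP\bphi|^2\leq CrE(q)^2.$$
Applying \eqref{compact} to the components of $\bphi$ and taking $\bE$, we find
$$E(q)^2\leq C\big(\vartheta+(1+C_\vartheta)r\big)E(q)^2+4C_\vartheta\|U(0)\|_F^2.$$
Choose $\vartheta$, and then $r_\eta$, so that the first term is at most $E(q)^2/2$. Then $E(q)^2\leq8C_\vartheta\|U(0)\|_F^2$ for every $F\subset q$ with $|F|\geq\eta|q|$. As $|q|\leq1$, the lemma follows with $c_\eta=(16C_\vartheta)^{-1/2}$.
\end{proof}

\begin{prop}\label{small}
For $m\in(0,|G|]$ there is $C_m=C(G,\beta,m)$ such that the following holds. If $\lambda\geq C_m$ and $(\bE,\varsigma)$ is $(\varepsilon,\lambda)$-admissible, then every measurable $F\subset G$ with $|F|\geq m$ satisfies
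$$\|U(0)\|\leq e^{C_m\lambda}\int_FU(0,x)\,dx+2e^{-c_1\lambda}M.$$
\end{prop}

\begin{proof}
We may assume that $\|U(0)\|>2e^{-c_1\lambda}M$. Lemma \ref{global} then gives $\|U(0)\|_{G'}\geq e^{-2\lambda}M$.

\emph{Step 1. The initial cubes.} Let $\eta=m/(8\cdot4^N|G|)$. Choose a compact connected set $G''$ with $G'\subset G''\subset G$ and $|G\setminus G''|\leq m/4$. Fix $r_0\leq\min(r_\eta,1/\Theta_n)$ such that $q(y,Lr_0)\subset G$ for all $y\in G''$. Let $\{y_i\}$ be a maximal $(r_0/2)$-separated subset of $G''$ for the maximum norm. The cubes $q_i=q(y_i,r_0)$ cover $G''$, and $\sum_i|q_i|\leq4^N|G|$. The graph that joins $i$ and $j$ when $y_j\in q_i$ is connected.

One of these cubes satisfies $E(q_i)\geq e^{-C_m\lambda}M$. If $E(q_i)\geq e^{-\mu}M$ with $\mu\geq\lambda$, then $q_i$ is $\mu$-good. For a neighbor $j$, Lemma \ref{doubling} gives
$$E(q_i)\leq S_\mu(y_j,2r_0)\leq e^{C_1\mu}E(q_j).$$
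The number of cubes depends only on $G,\beta,m$. Moving along the graph, we find $\mu_0$ with $\max(\mu_*,4C_1\lambda)\leq\mu_0\leq C_m\lambda$ such that $E(q_i)\geq e^{-\mu_0}M$ for all $i$. In particular, every $q_i$ is $\mu_0$-good.

\emph{Step 2. Subdivision.} Fix $i$ and give $q_i$ the label $\mu_0$. A cube with label less than $\mu_*$ is called terminal. A cube with label $\mu\geq\mu_*$ is divided into its descendants of generation $n$. Those that are $(\mu/4)$-good receive the label $\mu/4$, and the others receive the label $C_1\mu$.

After $k$ divisions, a cube has radius $r=L^{-nk}r_0$ and label at least $4^{-k}\mu_0\geq4C_1\lambda r$. By induction, Lemma \ref{block} applies at every division, and a cube with label $\mu$ is $\mu$-good. Every terminal cube satisfies the assumptions of Lemma \ref{base}.

For almost every $x\in q_i$, let $\mu_k(x)$ be the label of the nonterminal cube that contains $x$ after $k$ divisions, and let $\mu_k(x)=0$ if there is no such cube. By Lemma \ref{block},
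$$\int_{q_i}\mu_{k+1}\,dx\leq\Big(\frac14+\frac{C_1}{4C_1}\Big)\int_{q_i}\mu_k\,dx,\qquad\text{so}\qquad\int_{q_i}\sum_{k\geq0}\mu_k\,dx\leq2\mu_0|q_i|.$$
Hence $\sum_k\mu_k(x)\leq2\mu_0/\eta$ outside a set of measure at most $\eta|q_i|$. Every such $x$ lies in a terminal cube $q'$, because nonzero terms of the sum are at least $\mu_*$. By \eqref{loss}, this cube satisfies
$$E(q')\geq e^{-2(n+1)C_1\mu_0/\eta}E(q_i).$$
We now apply Lemma \ref{base} in each terminal cube. It follows that $U(0,x)\geq e^{-C_m\lambda}M$ on $q_i$, outside a set of measure at most $2\eta|q_i|$.

\emph{Step 3. Conclusion.} The same lower bound holds on $G$ outside a set of measure at most $m/4+2\eta\,4^N|G|=m/2$. Thus $\int_FU(0,x)\,dx\geq\frac m2e^{-C_m\lambda}M$. Since $\|U(0)\|\leq M$, the result follows after increasing $C_m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
In this proof $C$ may depend on $m$. Since $K_2\leq K_1+K_1^{3/2}$ and $K_1\leq\lambda$, we have $K_2h\leq2C_0\sqrt\lambda$.

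\begin{proof}[Proof of \textnormal{(i)}]
By the Arzel\`a--Ascoli theorem, $A(-h,\cdot)$ takes its values in a compact subset of $C(\overline G;\mathbb R^{N\times N})$. Up to a null set, $\Omega$ can therefore be split into finitely many events $\Omega_i\in\cF_{-h}$ of positive probability on each of which (b) holds. By Proposition \ref{cells}(i), each pair $(\E[\,\cdot\,|\,\Omega_i],0)$ is admissible. Let $U_i$ be the corresponding function. Lemma \ref{energy} gives $\sup_t\|U_i(t)\|\leq e^{C\sqrt\lambda}\|U_i(-h)\|$. For large $\lambda$, Proposition \ref{small} yields
$$\|U_i(0)\|\leq e^{C\lambda}\int_FU_i(0,x)\,dx+e^{-c_1\lambda/2}\|U_i(-h)\|.$$
Multiply by $\PP(\Omega_i)^{1/2}$, take the $\ell^2$ norm in $i$, and use Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of \textnormal{(ii)}]
Divide $z$ by $\|z(-h)\|$ on the $\cF_{-h}$-measurable event where this number is positive. On its complement, $z$ vanishes. It thus suffices to assume $\|z(-h)\|\leq1$ and to prove
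\begin{equation}\label{cond}
\E\Big[\big(\|z(0)\|^2-e^{C\lambda}O_m(z(0))^2\big)_+\,\Big|\,\cF_{-h}\Big]\leq e^{-c\lambda/\theta}.
\end{equation}
Let $\varsigma=e^{-\lambda^2}$. Let $\Omega_0$ be the set of $\omega$ such that $\sup_t\|z(t)\|\leq e^{c_1\lambda/2}$ and (a) holds for the Dirac mass at $\omega$. By Lemma \ref{energy} and Proposition \ref{cells}(ii), for a structural $c_2>0$ and large $\lambda/\theta$,
$$\PP(\Omega_0^c\,|\,\cF_{-h})\leq4e^{C\sqrt\lambda-2c_1\lambda}+e^{-c_\varepsilon\lambda/\theta}\leq e^{-c_2\lambda/\theta}.$$

For $\omega\in\Omega_0$, Proposition \ref{small} applies to the Dirac mass at $\omega$, for all sets $F$ at once. Since $|z|\leq U\leq|z|+e^{-\lambda^2}$, we obtain for large $\lambda$
$$\|z(0)\|^2\leq e^{C\lambda}O_m(z(0))^2+e^{-c_1\lambda/2}\qquad\text{on }\Omega_0.$$
On the other hand, the Cauchy--Schwarz inequality and Lemma \ref{energy} give
$$\E\big[\one_{\Omega_0^c}\|z(0)\|^2\,\big|\,\cF_{-h}\big]\leq2e^{C\sqrt\lambda-c_2\lambda/(2\theta)}\leq e^{-c_2\lambda/(4\theta)},$$
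provided that $\lambda/\theta^2$ is large. These two bounds imply \eqref{cond}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
We return to the time interval $[0,T]$. Constants may depend on $m$, and Theorem \ref{thm3} is used with $m/2$ in place of $m$. The set
$$\mathcal T=\{(\omega,t):|\cD_t(\omega)|\geq m/2\}$$
is progressively measurable. By \eqref{size}, $\int_0^T\one_{\mathcal T}\,dt\geq mT/(2|G|)$ a.s.

For $\lambda_0>0$ and $\alpha\in(0,1]$, to be chosen, put
$$\lambda_k=(1+\alpha)^k\lambda_0,\qquad h_k=\frac{C_0}{\lambda_k},\qquad l_k=2\sum_{j\geq k}h_j.$$
Then $l_0\leq4C_0/(\alpha\lambda_0)$. In both cases below, $\alpha\lambda_0$ will be at least a large multiple of $K\geq1+1/T$, so that
$$l_0\leq\min\Big(1,\frac{mT}{2|G|}\Big).$$
Define the decreasing stopping times and the events
$$\tau_k=\inf\Big\{t:\int_0^t\one_{\mathcal T}\,ds\geq l_k\Big\}\leq T,$$
$$\Lambda_{k,t}=\{\omega:(\omega,t)\in\mathcal T,\ \tau_{k+1}+h_k\leq t\leq\tau_k\}\in\cF_t.$$
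For fixed $t$, these events are disjoint. The time spent in $\mathcal T$ between $\tau_{k+1}$ and $\tau_k$ is $2h_k$, and hence
\begin{equation}\label{occ}
\int_0^T\one_{\Lambda_{k,t}}\,dt\geq h_k\qquad\text{a.s.}
\end{equation}
Let $x_k=\E\,\Xi_{\tau_k}$. By Lemma \ref{energy} and optional sampling, $x_k\leq\E\,\Xi_0$ and
\begin{equation}\label{final}
\E\|z(T)\|^2\leq e^{C_eK_2T}x_0.
\end{equation}

\begin{proof}[Proof of \textnormal{(i)}]
Here $\mathcal T$ and the $\tau_k$ are deterministic. Let $\Lambda_k=\mathcal T\cap[\tau_{k+1}+h_k,\tau_k]$, and take $\lambda_0=C'K$ with $C'$ large. The function $t\mapsto\E\,\Xi_t$ is nonincreasing. For $t\in\Lambda_k$, Theorem \ref{thm3}(i) therefore gives
$$x_k^{1/2}\leq e^{C\lambda_k}\int_{\cD_t}(\E z^2)^{1/2}dx+e^{-c\lambda_k}x_{k+1}^{1/2}.$$
Average over $\Lambda_k$ and use \eqref{occ}. For some $C_4\geq c$ independent of $\alpha$ and $C'$,
$$e^{-C_4\lambda_k}x_k^{1/2}-e^{-(C_4+c)\lambda_k}x_{k+1}^{1/2}\leq\int_{\Lambda_k}\int_{\cD_t}(\E z^2)^{1/2}dxdt.$$
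With $\alpha=c/C_4$, the left-hand sides telescope. Summing over $k$ and using \eqref{final}, we obtain (i) with $\cD'=\{(t,x)\in\cD:t\in\mathcal T,\ t\leq\tau_0\}$. This set satisfies $|\cD'|\leq l_0|G|\leq|G|$.
\end{proof}

\begin{proof}[Proof of \textnormal{(ii)}]
Take $\lambda_0=C'\theta(K+T)$ with $C'$ large. Since $K\geq\theta$, Theorem \ref{thm3}(ii) is available for every $\lambda_k$. For $t\geq h_k$, apply it on $[t-h_k,t]$ to the solution $\one_{\{\tau_{k+1}\leq t-h_k\}}z$. On $\Lambda_{k,t}$ we have $O_{m/2}(z(t))\leq\|z(t)\|_{\cD_t}$. Using optional sampling twice, we get
\begin{align*}
\E\big[\one_{\Lambda_{k,t}}\Xi_{\tau_k}\big]&\leq\E\big[\one_{\Lambda_{k,t}}\Xi_t\big]\\
&\leq e^{C\lambda_k}\E\big[\one_{\Lambda_{k,t}}\|z(t)\|^2_{\cD_t}\big]+e^{-c\lambda_k/\theta}\,\E\big[\one_{\{\tau_{k+1}\leq t-h_k\}}\Xi_{t-h_k}\big]\\
&\leq e^{C\lambda_k}\E\big[\one_{\Lambda_{k,t}}\|z(t)\|^2_{\cD_t}\big]+e^{-c\lambda_k/\theta}x_{k+1}.
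\end{align*}
Integrate over $t\in(h_k,T)$, use \eqref{occ} and divide by $h_k$. Since $\lambda_k/\theta\geq C'\max(T,\theta)$, we have $T/h_k\leq(\lambda_k/\theta)^3\leq e^{c\lambda_k/(2\theta)}$ for large $C'$. Thus, for some $C_4\geq c$ independent of $\alpha$ and $C'$,
$$e^{-C_4\lambda_k}x_k-e^{-(C_4+c/(2\theta))\lambda_k}x_{k+1}\leq\E\int_0^T\one_{\Lambda_{k,t}}\|z(t)\|^2_{\cD_t}\,dt.$$
Choose $\alpha=c/(2\theta C_4)$ and sum over $k$. This gives $x_0\leq e^{C_4\lambda_0}\,\E\int_Q\one_\cD z^2\,dxdt$, and \eqref{final} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec5}

We deduce controllability by duality, and then show that the lower bound in \eqref{size} cannot be weakened to positivity.

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $y_T$ for the terminal pair. As $z$ ranges over the solutions of \eqref{forw}, consider the map
$$\one_\cD z\longmapsto\E(y_T,z(T)).$$
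By Theorem \ref{thm2}(ii), it is a well-defined linear functional on a subspace of $L^2_\cF(0,T;L^2(G))$, with squared norm at most $e^{C\theta(K+T)}\E\|y_T\|^2$. Hence there is $\hat u\in L^2_\cF(0,T;L^2(G))$, satisfying the bound in (ii), such that
\begin{equation}\label{rep}
\E(y_T,z(T))=\E\int_Q\one_\cD\,\hat uz\,dxdt
\end{equation}
for all solutions $z$. By \eqref{dual}, the corresponding state satisfies $\E(y(0),z(0))=0$ for every initial value $z(0)$. Thus $y(0)=0$ in $\LL$ a.s.

If $\cD$ is deterministic, we regard $z|_{\cD'}\mapsto\E(y_T,z(T))$ as a functional on a subspace of $L^1(\cD';L^2_{\cF_T}(\Omega))$. Theorem \ref{thm2}(i) and the Hahn--Banach theorem show that it is represented by some $u\in L^\infty(\cD';L^2_{\cF_T}(\Omega))$ of norm at most $e^{CK}(\E\|y_T\|^2)^{1/2}$. Extend $u$ by zero, and let $\hat u$ be a progressively measurable version of $\E[u(t,x)\,|\,\cF_t]$. Since $z$ is adapted, \eqref{rep} holds, and again $y(0)=0$. Moreover, $\E\hat u(t,x)^2\leq\E u(t,x)^2$ a.e., and $\hat u$ vanishes outside $\cD'$, which has measure at most $|G|$. This proves both bounds in (i).
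\end{proof}

\begin{prop}\label{counter}
For every $G$ and $T$ as above, there are coefficients satisfying our assumptions, with zero lower-order terms, and a control set with $|\cD(\omega)|>0$ a.s., such that \eqref{back} is not null controllable with controls in $L^2_\cF(0,T;L^2(G))$.
\end{prop}

\begin{proof}
Let $\xi$ be an $\cF_{T/3}$-measurable random variable with $\PP(\xi=k)=2^{-k}$ for $k\geq1$. Let $\chi\in C_c^\infty(T/3,2T/3)$ be nonnegative with integral $1$. Set
$$A=A_\Gamma=\Big(1+\frac{\chi(t)}\xi\Big)I_N,\qquad\epsilon_k=\min\Big(\frac T3,\ \frac1k-\frac1{k+1}\Big),$$
and $\cD(\omega)=(T-\epsilon_{\xi(\omega)},T)\times G$. If \eqref{back} were null controllable, then \eqref{dual} and the uniform boundedness principle would give a constant $C$ such that $\E\|z(T)\|^2\leq C\,\E\int_Q\one_\cD z^2\,dxdt$ for all solutions of \eqref{forw}.

The operator on $\LL$ associated with the form $(\nabla\cdot,\nabla\cdot)$ on $\mathbb H^1$ has compact resolvent. Let $z(0)$ be a normalized eigenfunction with eigenvalue $\lambda$. For $t\geq2T/3$ we have $\|z(t)\|^2=e^{-2\lambda(t+1/\xi)}$. With $p_k=2^{-k}e^{-2\lambda/k}$, it follows that
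$$\frac{\E\int_Q\one_\cD z^2\,dxdt}{\E\|z(T)\|^2}\leq\frac{2\sum_{k\geq1}\epsilon_k\,p_{k+1}}{\sum_{k\geq1}p_k}.$$
For each fixed $k$, $p_k/p_{k+1}\to0$ as $\lambda\to\infty$. Since $\epsilon_k\to0$, the right-hand side tends to $0$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, \emph{Observability inequalities and measurable sets}, J. Eur. Math. Soc. 16 (2014), 2433--2475.

\bibitem{ADLO} W. Arendt, D. Dier, H. Laasri and E. M. Ouhabaz, \emph{Maximal regularity for evolution equations governed by non-autonomous forms}, Adv. Differential Equations 19 (2014), 1043--1066.

\bibitem{BRT} V. Barbu, A. R\u{a}\c{s}canu and G. Tessitore, \emph{Carleman estimates and controllability of linear stochastic heat equations}, Appl. Math. Optim. 47 (2003), 97--120.

\bibitem{BP} C. Bardos and K. D. Phung, \emph{Observation estimate for kinetic transport equations by diffusion approximation}, C. R. Math. Acad. Sci. Paris 355 (2017), 640--664.

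\bibitem{BBEM} M. Baroun, S. Boulite, A. Elgrou and L. Maniar, \emph{Null controllability for backward stochastic parabolic convection-diffusion equations with dynamic boundary conditions}, arXiv:2401.04816.

\bibitem{BM} N. Burq and I. Moyano, \emph{Propagation of smallness and control for heat equations}, J. Eur. Math. Soc. 25 (2023), 1349--1377.

\bibitem{CEMZ} S. E. Chorfi, G. El Guermai, L. Maniar and W. Zouhair, \emph{Impulse null approximate controllability for heat equation with dynamic boundary conditions}, arXiv:2202.13732.

\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, \emph{Doubling properties of caloric functions}, Appl. Anal. 85 (2006), 205--223.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{KR} N. V. Krylov and B. L. Rozovskii, \emph{Stochastic evolution equations}, J. Soviet Math. 16 (1981), 1233--1277.

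\bibitem{Liu} X. Liu, \emph{Global Carleman estimate for stochastic parabolic equations, and its application}, ESAIM Control Optim. Calc. Var. 20 (2014), 823--839.

\bibitem{LiuWu} Y. Liu and W. Wu, \emph{Null and approximate controllability of stochastic parabolic equations from measurable space--time sets}, arXiv:2611.40695.

\bibitem{LM} A. Logunov and E. Malinnikova, \emph{Quantitative propagation of smallness for solutions of elliptic equations}, Proceedings of the International Congress of Mathematicians (Rio de Janeiro, 2018), Vol. III, World Scientific, 2018.

\bibitem{LW} Q. L\"u and Y. Wang, \emph{Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient}, arXiv:2609.28937.

\bibitem{LY} Q. L\"u and Z. Yin, \emph{Unique continuation for stochastic heat equations}, ESAIM Control Optim. Calc. Var. 21 (2015), 378--398.

\bibitem{MMS} L. Maniar, M. Meyries and R. Schnaubelt, \emph{Null controllability for parabolic equations with dynamic boundary conditions}, Evol. Equ. Control Theory 6 (2017), 381--407.

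\bibitem{Miller} L. Miller, \emph{A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

\bibitem{PW} K. D. Phung and G. Wang, \emph{An observability estimate for parabolic equations from a measurable set in time and its applications}, J. Eur. Math. Soc. 15 (2013), 681--703.

\bibitem{Poon} C.-C. Poon, \emph{Unique continuation for parabolic equations}, Comm. Partial Differential Equations 21 (1996), 521--539.

\bibitem{TZ} S. Tang and X. Zhang, \emph{Null controllability for forward and backward stochastic parabolic equations}, SIAM J. Control Optim. 48 (2009), 2191--2216.

\bibitem{WZ} M. Wang and C. Zhang, \emph{Observability from measurable sets for heat equations with bounded space-time potentials}, arXiv:2611.16811.

\bibitem{YZ} D. Yang and J. Zhong, \emph{Observability inequality of backward stochastic heat equations for measurable sets and its applications}, SIAM J. Control Optim. 54 (2016), 1157--1175.

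\bibitem{Zhou} X. Y. Zhou, \emph{A duality analysis on stochastic partial differential equations}, J. Funct. Anal. 103 (1992), 275--293.

\end{thebibliography}
\end{document}
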